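# Exchangeable Inventory Control: Learning a Demand Cycle from an Unordered Table

Claude

*Autonomous unpublished manuscript*

## Abstract

A tabular foundation model reads its context as an unordered collection of rows, while a demand cycle is a property of their sequence. We ask what regret any policy can achieve from the undated transition table that Decision-TabPFN uses for perishable inventory. For every fixed bound $H$ on the period, regret $O(\sqrt T)$ against the dynamic optimum is attainable. The policy chooses among ordering rules by the low-order digits of an optimistic average reward. The same construction gives $O(\sqrt{NT\log N})$ regret in $N$-armed bandits using only the time and the total reward. Discarding chronology is nevertheless expensive. For every lifetime of at least two periods and a range of costs, the minimax regret is of order $\min\{T,2^{\Theta(H)}\sqrt T\}$, whereas dated rows permit $O(\sqrt{HT\log T})$. For long horizons, the lower bound holds on a fixed finite family of demand laws that a chronological learner identifies in one cycle.

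## 1 Introduction

Could any frozen tabular model, however it was trained, learn to run a perishable inventory from an unordered table of its own transitions? Decision-TabPFN (Anonymous, 2026; Qiao et al., 2026) raises this question. Demand follows a hidden cycle, the rows carry no dates, and the predictor is designed to ignore their sequence. The accompanying regret theorem concerns a different policy, which files each demand by its position in every candidate cycle. It leaves open whether the table alone can support sublinear regret.

We study **exchangeable policies**, which see the time, the latest observation, and the multiset of past rows. Their computation is unrestricted. A lower bound for this class therefore applies to every row-invariant checkpoint.

The obstacle to an upper bound is credit assignment. A row does not say when it occurred or which candidate rule produced it, so the policy cannot keep statistics by phase or by rule. We show that one pooled sum is enough. Divide the possible values of an optimistic average reward into narrow stripes, and assign the rules to the stripes in rotation. Below the optimal reward rate, each stripe of the best rule pushes the average upward and acts as a barrier.

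The obstacle to a lower bound is that a policy can write in its own table. Through its orders it can encode information in the row counts, and the counts eventually have room for any finite message. We construct instances in which demand noise reproduces every change that orders can make to these counts. A stored message must then be repaired continually, and repairs cost profit.

We obtain: **(i)** a learning rule that needs only the time, the current state, and the total reward, and has square-root regret; **(ii)** lower bounds showing that its exponential dependence on the period is necessary; and **(iii)** linear regret for every exchangeable policy that is insensitive to a single added row.

## 2 Related Work

**Tabular models and inventory control.** TabPFN treats context rows symmetrically (Hollmann et al., 2025). Guarantees for control by direct tabular scoring assume bounds on the scorer's error (Qiao et al., 2026; Liu et al., 2026). Our question concerns the information in its input. With chronological data, Gong & Simchi-Levi (2024) obtain square-root-order regret under cyclic demand, and Anonymous (2026, Theorem 6.3) obtains $O(\sqrt{HT\log T})$ for the model below. We take that model, its reward adjustment, and its inventory-value bound from the latter paper.

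**Learning with little memory.** Finite-memory bandits are classical (Cover & Hellman, 1970). Liau et al. (2018) use a constant number of words, and recent work studies trade-offs between memory and batching (Huang et al., 2026; Lyu & Huang, 2026). These learners choose how their memory is updated. Here the update is imposed and noisy, and it can be influenced only through actions that affect reward. Leaving an arm when it falls behind a benchmark appears in Liau et al. (2018) and in aspiration-level learning (Gilboa & Schmeidler, 1996). Azar et al. (2013) compete with $N$ policies at rate $\widetilde O(\sqrt{NT})$, assuming bounded bias only for the best one and keeping statistics for each. We know of no earlier square-root guarantee based on the pooled total reward alone.

**Transition counts and external memory.** Rearranging the excursions of a path preserves its transition counts (Diaconis & Freedman, 1980), and our hard instances use this fact. Peshkin et al. (1999) study policies that store information through actions. Our two-instance argument uses reflection coupling (Lindvall, 1992).

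## 3 Problem Formulation

Consider lost-sales inventory with lifetime $m\ge1$, zero lead time, orders in $\{0,\dots,A\}$ with $A\ge1$, and FIFO or LIFO issuance. The residual stock $\mathbf v_t\in\{0,\dots,A\}^m$ is listed oldest first, and $\mathbf v_0=\mathbf 0$.

In period $t$, the oldest $e_t=v_{t-1,1}$ units expire, leaving $I_t=\sum_{i\ge2}v_{t-1,i}$. The order $a_t$ becomes the youngest cohort. Demand $D_t$ then produces sales $y_t=\min\{I_t+a_t,D_t\}$ and profit

$$P_t=ry_t-K\mathbf 1\{a_t>0\}-ca_t-h\|\mathbf v_t\|_1-p(D_t-y_t)-ee_t. \tag{1}$$

The coefficients are known, nonnegative, and not all zero. Demands are independent nonnegative integers with finite means. Their unknown laws repeat with a period of at most $H$. The regret $R_T(\pi)$ is the expected profit lost over $T$ periods relative to the optimal policy that knows the laws.

Put $\bar d=mA$ and $c_0=cA+K+h\bar d+eA$. The adjusted reward

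$$W_t=P_t+pD_t+c_0\in[0,\mathcal R],\qquad \mathcal R=(r+p+h)\bar d+(c+e)A+K, \tag{2}$$

gives the same regret. Both $W_t$ and the transition depend on demand only through $\min\{D_t,\bar d\}$. Write $\mathcal S=m\mathcal R+2(r+p)\bar d$.

The observation $\mathbf h_t$ lists $a_t$, $\mathbf v_t$, $e_t$, $y_t$, the cost components, revenue, and profit. It is a function of $(\mathbf v_{t-1},a_t,D_t)$. After period $t$, Decision-TabPFN holds the rows $(\mathbf h_{s-1},a_s,P_s)$ for $2\le s\le t$. We allow the richer **table**

$$x_t=\text{the multiset of rows }(\mathbf h_{s-1},a_s,D_s),\qquad 2\le s\le t, \tag{3}$$

which determines those rows and all counterfactual profit labels.

An **exchangeable policy** draws $a_{t+1}$ from a kernel $\pi_t(\cdot\mid x_t,\mathbf h_t)$ using fresh randomness. The kernel may depend on $t$, $T$, $H$, and the physical model. For any row-invariant predictor, this class includes direct scoring and structured forecast-to-order rules, with full or uniformly subsampled contexts. It excludes recency windows.

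Let $\mathfrak R_T(H)$ be the minimax regret of exchangeable policies. Constants $C,C_0,C_1$ depend only on $m$, $A$, issuance, and the costs, unless stated otherwise. The value of $C$ may change between occurrences.

## 4 The Stripe Rule

### 4.1 From total reward to a decision

We first describe the construction for a general controlled process. In each period the learner follows one of $N$ rules, numbered $0,\dots,N-1$, and receives $X_t\in[0,1]$. Put $S_t=X_1+\dots+X_t$, and let $\mathcal F_t$ be the history.

For a known $\sigma\ge1$, assume there are an unknown rule $i^\star$, a rate $g\in[0,1]$, and an adapted process $b_t\in[0,\sigma-1]$ such that

$$\mathbb E[X_{t+1}+b_{t+1}\mid\mathcal F_t]\ge g+b_t\quad\text{whenever period }t+1\text{ uses rule }i^\star. \tag{4}$$

Nothing further is assumed about the other rules.

The first action is arbitrary. For $2^k\le t<2^{k+1}$, the **stripe rule** uses in period $t+1$ the rule numbered

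$$\big\lfloor Y_t^k/w_k\big\rfloor \bmod N,\qquad Y_t^k=\frac{S_t+18Nw_k2^k}{t}. \tag{5}$$

For a horizon with $2^J<T\le2^{J+1}$, the stripe widths are

$$w_k=\sigma\left(\frac32\right)^{J-k}\sqrt{\frac{8+\log N}{N2^J}},\qquad 0\le k\le J. \tag{6}$$

**Theorem 4.1 (Learning from the total reward).** *Under Eq. (4), for $T\ge2$,*

$$gT-\mathbb E[S_T]\le23\sigma\sqrt{NT(8+\log N)}. \tag{7}$$

*If the horizon is unknown, fix $\alpha\in(0,1)$ and use $w_k=\sigma\sqrt{\Lambda_k/(N2^k)}$ with $\Lambda_k=8+\log(N(k+1)^2/\alpha)$. Then, with probability at least $1-\alpha$, we have $gt-S_t\le23\sigma\sqrt{Nt\Lambda_k}$ for all $k$ and all $2^k\le t<2^{k+1}$.*

To fall far below $g$, the index must cross a stripe of $i^\star$ against its drift. The learner follows $i^\star$ throughout such a crossing, so the switching cost represented by $b_t$ is paid only once. At each doubling time, the bonus in Eq. (5) replaces the height that may have been lost between stripes. Appendices A.1–A.2 give the proof.

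For a stochastic bandit, take $b_t=0$ and $\sigma=1$. Equation (7) is then within $O(\sqrt{\log N})$ of the unrestricted minimax rate $\sqrt{NT}$ (Auer et al., 2002; Audibert & Bubeck, 2009). The learner does not even remember which arm it last played.

### 4.2 From ordering rules to the dynamic optimum

A *periodic rule* consists of a period $j\le H$ and a map from the date modulo $j$ and the current stock to an order. Their number is

$$N=\sum_{j=1}^H(A+1)^{j(A+1)^m}\le2(A+1)^{H(A+1)^m}. \tag{8}$$

Apply Eq. (5) to these rules with $X_t=W_t/\mathcal R$ and $\sigma=H+\mathcal S/\mathcal R$.

**Theorem 4.2 (Square-root regret from an unordered table).** *This policy is exchangeable. For $T\ge2$ and all admissible demand laws,*

$$R_T\le24(\mathcal S+H\mathcal R)\sqrt{NT(8+\log N)}. \tag{9}$$

The inventory-value bound supplies a periodic rule that satisfies Eq. (4) at the optimal reward rate (Appendix A.3).

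**What the scorer must compute.** The recorded shortage cost is $p(D_s-y_s)$, so $W_s$ is an affine function of $\mathbf h_s$. Thus $S_t$ is a sum over the original Decision-TabPFN rows and the query, and the number of rows gives $t$. A scorer that assigns one to the prescribed order and zero to the others implements the policy under greedy selection. This scorer is not a profit regressor, and we make no such claim for a trained checkpoint.

## 5 Separating Learning from Remembering

The coefficient in Eq. (9) is exponential in $H$. We now show that this is a property of the table.

### 5.1 How much can the table hold?

**Proposition 5.1 (Exponential delay).** *Suppose $h>0$ and $r+p>c+K$. There are constants $\gamma>0$ and $C$ such that $\mathfrak R_T(H)\ge T/C$ whenever $C\le H\le T\le2^{\gamma H}$.*

With bounded demand, the table is a fixed number of counters and holds $O(\log T)$ bits. A demand calendar can contain a number of bits proportional to $H$. Appendix B.1 converts the shortfall into ordering errors.

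### 5.2 What does it cost to keep a calendar in the table?

Counting gives no obstruction once $\log T$ is large relative to $H$. One might then expect a policy to write down the calendar once and pay nothing further. The next result rules this out.

**Theorem 5.2 (The cost of remembering).** *Suppose*

$$m\ge2,\qquad K=0,\qquad c<r+p<c+h. \tag{10}$$

*Fix $\gamma>0$. There is a constant $C$, also depending on $\gamma$, such that every $H\ge C$ admits a finite family of bounded period-$H$ demand instances, independent of $T$, with the following properties.*

1. *One chronological policy has regret at most $H\mathcal R+\mathcal S$ on every member, for all $T$.*
2. *For every $T\ge2^{\gamma H}$, each exchangeable policy has regret at least $2^{H/C}\sqrt T$ on some member.*

The family has exponentially many members, whose tables have the same distribution at cycle ends under optimal play. A policy with small regret can move its table only a short distance from the common mean. Many members must therefore use nearby tables, which demand noise tends to merge. Keeping two of them apart for $L$ cycles requires about $\sqrt L/H$ suboptimal orders. Appendices B.2–B.5 combine this estimate with a packing argument.

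### 5.3 Can the policy be insensitive to a single row?

**Proposition 5.3 (Stable policies have linear regret).** *Suppose $h>0$ and $r+p>c+K$. Let an exchangeable policy satisfy*

$$\mathrm{TV}\big(\pi_t(\cdot\mid x,\mathbf h),\,\pi_{t+1}(\cdot\mid x',\mathbf h)\big)\le\tfrac12$$

*for all sufficiently large $t$, whenever $x'$ is $x$ with one row added. Then $\liminf_T R_T/T>0$ on a deterministic instance of period $m+3$.*

A policy that learns every cycle must therefore let one row change its decision, however large the table has become. The stripe rule does so through the row count. Appendix B.6 gives the proof.

## 6 From Storage Cost to Minimax Regret

**Theorem 6.1 (The price of exchangeability).** *Under Eq. (10), for either issuance rule and every $A\ge1$, there is a constant $C$ such that, for all $T\ge H\ge C$,*

$$\frac1C\min\{T,\,2^{H/C}\sqrt T\}\;\le\;\mathfrak R_T(H)\;\le\;C\min\{T,\,2^{CH}\sqrt T\}. \tag{11}$$

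*The upper bound holds for all lifetimes and costs.*

*Proof.* The upper bound follows from Theorem 4.2, Eq. (8), and $R_T\le\mathcal RT$. For the lower bound, take $\gamma$ from Proposition 5.1. Use that proposition when $T\le2^{\gamma H}$, and Theorem 5.2 otherwise. □

**What a date column changes.** Dated rows determine the chronological history. The planner of Anonymous (2026) then becomes a function of the table and has regret $O(\sqrt{HT\log T})$. One extra column thus reduces the horizon needed for small average regret from exponential to nearly linear in $H$. Additional pretraining, computation, and counterfactual labels cannot do so, because the lower bounds already allow them.

## 7 Discussion and Conclusion

An unordered transition table supports square-root regret against the dynamic optimum, even when it is reduced to one sum and a row count. The loss of chronology appears as an exponential dependence on the period. On the hard family this loss continues long after the demands have revealed the instance.

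The two exponents in Eq. (11) differ. The lower one decreases with the number of possible rows, so the theorem gives no numerical prediction for a benchmark with 601 orders and period ten. Theorem 5.2 needs Eq. (10); for other profitable products with positive holding cost, our lower bound on $\mathfrak R_T(H)$ is only Proposition 5.1. We also leave open whether the factor $\sqrt{\log N}$ in Theorem 4.1 is necessary.

## A Guarantee for the Stripe Rule

### A.1 A stripe is rarely crossed

Let $M$ be a martingale whose increments lie conditionally in intervals of length $\sigma$. For fixed $s$ and $\delta>0$, Hoeffding's lemma makes $\exp\{8\delta\sigma^{-2}(M_t-M_s-\delta(t-s))\}$ a supermartingale. Ville's inequality gives, for $y>0$,

$$\Pr\{\exists t\ge s:\ M_t-M_s-\delta(t-s)\ge y\}\le\exp(-8\delta y/\sigma^2). \tag{A.1}$$

Fix an epoch $k$. Write $n=2^k$, $w=w_k$, $Y_t=Y_t^k$, and $\Lambda=Nw^2n/\sigma^2$. Both choices of widths give $\Lambda\ge8$. Define

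$$Z_k=\Big(\min\{Y_n,g\}-\min_{n\le t\le2n}Y_t\Big)^+,$$

with $t\le T$ in the last epoch of a finite horizon.

**Lemma A.1.** *For every integer $j\ge1$, $\Pr\{Z_k>(j+2)Nw\}\le18jN\exp(-j\Lambda)$.*

*Proof.* Since $Z_k\le1$, we may assume $Nw<1$. Then $wn=\sigma^2\Lambda/(Nw)\ge2\sigma$. Put $\delta=jNw$ and $y=wn/2$, and define the martingale

$$M_t=\sum_{i\le t}\big(\mathbb E[X_i+b_i\mid\mathcal F_{i-1}]-X_i-b_i\big).$$

Its increments lie conditionally in intervals of length $\sigma$.

Suppose $Z_k>(j+2)Nw$. The interval of length $2Nw$ ending at $\min\{Y_n,g\}-\delta$ contains a full stripe $[z,z+w)$ assigned to $i^\star$. The index starts above this stripe and falls below it. Let $t$ be the first time in the epoch with $Y_t<z$, and let $s$ be the last earlier time with $Y_s\ge z+w$. Since $z\le g-\delta$ and $s\ge n$,

$$S_t-S_s=tY_t-sY_s<(g-\delta)(t-s)-wn.$$

Periods $s+2,\dots,t$ all use $i^\star$. Summing Eq. (4) over them, and using $X_{s+1}\ge0$ and $g\le1$, gives

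$$S_t-S_s\ge g(t-s)-\sigma-(M_t-M_{s+1}).$$

Hence, for $s'=s+1\in\{n+1,\dots,2n\}$,

$$M_t-M_{s'}>y+\delta(t-s'). \tag{A.2}$$

Partition $\{n+1,\dots,2n\}$ into consecutive groups of size $\lceil y/(4\delta)\rceil$, the last possibly shorter. There are at most $1+4n\delta/y\le9jN$ groups. Let $s_0$ be the first element of the group containing $s'$. Then $2\delta(s'-s_0)\le y/2$, so Eq. (A.2) implies

$$\big[M_t-M_{s_0}-\delta(t-s_0)\big]+\big[M_{s_0}-M_{s'}-\delta(s'-s_0)\big]>y/2.$$

One bracket exceeds $y/4$. For a fixed group, Eq. (A.1) applied to $M$ and $-M$ bounds the probability of this by $2\exp(-2\delta y/\sigma^2)=2\exp(-j\Lambda)$. Sum over groups. □

### A.2 Passing between epochs

*Proof of Theorem 4.1.* Put $\Delta_k=(g-Y^k_{2^k})^+$. We have $\Delta_0=0$ because $Nw_0\ge1$. Throughout epoch $k$, we have $Y_t^k\ge g-\Delta_k-Z_k$, and therefore

$$gt-S_t\le t(\Delta_k+Z_k)+18Nw_k2^k. \tag{A.3}$$

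Both choices of widths satisfy $w_{k+1}\ge\frac23w_k$. At time $2^{k+1}$ the index thus rises by $18Nw_{k+1}-9Nw_k\ge3Nw_k$. It follows that

$$\Delta_{k+1}\le\Delta_k+(Z_k-3Nw_k)^+. \tag{A.4}$$

For the widths in Eq. (6), epoch $k$ has

$$\Lambda=(8+\log N)(9/8)^{J-k}\ge8+\log N+J-k.$$

Lemma A.1 gives

$$\mathbb E(Z_k-3Nw_k)^+\le Nw_k\sum_{j\ge1}18jN\exp(-j\Lambda)\le19Nw_J(3/2)^{J-k}\exp\{-8-(J-k)\}.$$

These bounds sum to less than $0.02Nw_J$. Equations (A.3)–(A.4) now yield

$$gT-\mathbb E[S_T]\le3.02Nw_JT+18Nw_J2^J\le(3.02\sqrt2+18)\,\sigma\sqrt{NT(8+\log N)},$$

which proves Eq. (7).

For the horizon-free widths, $\sum_k18N\exp(-\Lambda_k)\le\alpha$. With probability at least $1-\alpha$, every $Z_k$ is therefore at most $3Nw_k$. On that event every $\Delta_k$ is zero, and Eq. (A.3) gives the second claim. □

### A.3 An optimal periodic rule with bounded bias

Let $U_t(\mathbf v)$ be the optimal expected adjusted reward from period $t$ to a fixed horizon, for known independent demands. The next lemma is Lemma 6.2 of Anonymous (2026), together with the comparison used to prove it. We recall the argument for completeness.

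**Lemma A.2.** *If $\mathbf v\le\mathbf v'$ componentwise, then $U_t(\mathbf v')-U_t(\mathbf v)\le(r+p)\|\mathbf v'-\mathbf v\|_1$. For any two states, $|U_t(\mathbf v')-U_t(\mathbf v)|\le\mathcal S$.*

*Proof.* If the available cohorts are $q_1,\dots,q_m$, FIFO leaves $\min\{q_i,(\sum_{j\le i}q_j-D)^+\}$ in cohort $i$. LIFO uses the sum over $j\ge i$. Both expressions are nondecreasing in every cohort.

Let the smaller system copy the optimal orders of the larger. It stays smaller and pays no more for ordering, holding, or expiration. By conservation of units, the larger system sells at most $\|\mathbf v'-\mathbf v\|_1$ more. This proves the first claim.

Ordering nothing for $m$ periods empties any shelf, so $U_t(\mathbf v)\ge U_{t+m}(\mathbf 0)$, with value zero beyond the horizon. The first claim gives $U_t(\mathbf v')\le m\mathcal R+(r+p)\bar d+U_{t+m}(\mathbf 0)$. Subtracting proves the second. □

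*Proof of Theorem 4.2.* Consider the finite state space of pairs (phase, stock). Let $\mathcal T$ be its Bellman operator for $W$, and put $V_n=\mathcal T^n0$ and $B=\mathcal S+(H-1)\mathcal R$.

From phase $j$, any phase $j'$ is reached after some $i<H$ periods. For $n\ge i$, Lemma A.2 gives

$$V_n(j,\mathbf v)\ge V_{n-i}(j',\mathbf v')-\mathcal S\ge V_n(j',\mathbf v')-i\mathcal R-\mathcal S.$$

For $n<i$ the outer inequality is immediate. Thus $\max V_n-\min V_n\le B$.

The sequence $\max V_n$ is subadditive, and $\min V_n$ is superadditive. By Fekete's lemma they have a common growth rate $g_0\in[0,\mathcal R]$ with $\min V_n\le ng_0\le\max V_n$. In particular, $|V_n-ng_0|\le B$.

Put $b=\limsup_n(V_n-ng_0)$, pointwise. Its span is at most $B$. Since $\mathcal T$ involves only finite maxima and finite averages,

$$g_0+b=\limsup_n\mathcal T(V_n-ng_0)\le\mathcal Tb.$$

A periodic rule attaining $\mathcal Tb$ therefore satisfies Eq. (4), with $g=g_0/\mathcal R$ and $b_t$ equal to $(b-\min b)/\mathcal R$ at the current state. The required constant is $\sigma=1+B/\mathcal R=H+\mathcal S/\mathcal R$.

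The dynamic optimum earns at most $g_0T+B$ in adjusted reward. Multiplying Eq. (7) by $\mathcal R$ and adding $B$ proves Eq. (9). Exchangeability was shown in Section 4.2. □

## B Lower Bounds for Exchangeable Policies

All demands below lie in $\{0,\dots,\bar d\}$. Let $\mathbf h^\circ$ be the all-zero observation, and set $\mathbf h_0=\mathbf h^\circ$. Let $n$ now denote the number of possible rows. It does not depend on $H$ or $T$. We identify a table with its count vector in $\mathbb Z^n$.

### B.1 A counting bound

Suppose demands are deterministic and equal to zero or one, with unit demands at least $m$ periods apart. Every sale then needs a separate order, so

$$\sum_t(P_t+pD_t)\le(r+p-c-K)\sum_ty_t-h\sum_t\|\mathbf v_t\|_1.$$

Ordering $a_t=D_t$ attains $(r+p-c-K)\sum_tD_t$. Call period $t$ a *mismatch* if $I_t+a_t\ne D_t$. Each mismatch loses a sale or leaves stock. Hence

$$R_T\ge\min\{h,\,r+p-c-K\}\;\mathbb E[\text{number of mismatches}]. \tag{B.1}$$

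*Proof of Proposition 5.1.* Put $k=\lfloor H/(m+1)\rfloor$ and draw $\theta$ uniformly from $\{0,1\}^k$. A cycle consists of $k$ blocks of length $m+1$, padded with zero demand to length $H$. Block $i$ has one unit of demand, placed first if $\theta_i=1$ and second otherwise.

Fix a complete cycle. Let $Y$ be the table and observation at its start, and let $\xi$ collect the policy's random numbers during it. The variable $Y$ has at most $n(T+1)^n$ values. For $\gamma=1/(4n(m+1))$ and large $H$, this is at most $2^{k/2}$. Since $\xi$ is independent of $(\theta,Y)$, the chain rule for entropy in bits gives

$$\sum_{i=1}^k\mathrm{Ent}(\theta_i\mid\theta_{<i},Y,\xi)=\mathrm{Ent}(\theta\mid Y)\ge k/2.$$

In the first period of block $i$, the indicator $\mathbf 1\{I_t+a_t\ge1\}$ is a guess of $\theta_i$ determined by $(\theta_{<i},Y,\xi)$. A wrong guess is a mismatch. By Fano's inequality and concavity, the average error probability has binary entropy at least $1/2$, so it exceeds $1/10$.

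Each complete cycle thus has at least $k/10$ expected mismatches. There are at least $T/(2H)$ complete cycles, and Eq. (B.1) finishes the proof. □

### B.2 Instances with prescribed optimal orders

Assume Eq. (10) through Appendix B.5. Put

$$\kappa=\tfrac12\min\{r+p-c,\ c+h-r-p\},\qquad\eta=\frac{\kappa}{2\kappa+\mathcal R+\mathcal S}.$$

A period has *level* $d\in\{0,\dots,\bar d\}$ if its demand law is either the point mass $\delta_d$ or the noisy law $(1-\eta)\delta_d+\eta\,\mathrm{Unif}\{0,\dots,\bar d\}$. Its *base-stock order* is $a^\circ=\min\{A,(d-I_t)^+\}$. Any other order is a *deviation*.

**Lemma B.1.** *For every sequence of levels, base-stock ordering is optimal from every state, and every policy satisfies $R_T\ge\kappa\,\mathbb E[\text{number of deviations}]$.*

*Proof.* Compare the values of $W_t+U_{t+1}(\mathbf v_t)$ under orders $a^\circ$ and $a$. First suppose $D_t=d$.

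If $a<a^\circ$, both orders leave an empty shelf, and $a^\circ$ gains $(r+p-c)(a^\circ-a)$. If $a>a^\circ$, then $I_t+a^\circ\ge d$, so the larger order adds no sales. Each extra unit costs $c+h$ now and is worth at most $r+p$ later, by Lemma A.2. In both cases $a^\circ$ gains at least $2\kappa$.

For any other demand, $a^\circ$ loses at most $\mathcal R+\mathcal S$. Its expected advantage is therefore at least $2\kappa(1-\eta)-\eta(\mathcal R+\mathcal S)=\kappa$. Regret is the expected sum of these Bellman gaps. □

### B.3 Demand noise generates every change in the counts

A *word* is a finite sequence of (order, demand) pairs from $\Omega=\{0,\dots,A\}\times\{0,\dots,\bar d\}$, executed from $\mathbf h^\circ$. Appending $m+1$ idle pairs $(0,0)$ to any word returns the observation to $\mathbf h^\circ$. Let $\chi(u)\in\mathbb Z^n$ count all rows generated by $u$ followed by these idle pairs, including the row of period one.

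Two words of equal length are *twins* if both use base-stock orders for a common sequence of levels. Let $\mathcal L\subseteq\mathbb Z^n$ be the group generated by the differences $\chi(u)-\chi(u')$ of twins.

**Lemma B.2.** *If $u$ and $u'$ have the same length and the same first pair, then $\chi(u)-\chi(u')\in\mathcal L$.*

*Proof.* Prefix both words with $(A,\bar d)$, which leaves the shelf empty. This adds the same row to both and alters their common first row in the same way. Their difference is unchanged. It now suffices to connect every word beginning with $(A,\bar d)$ to the constant word $(A,\bar d),\dots,(A,\bar d)$ by a chain of twins.

Every word uses base-stock orders for the levels $d_t=I_t+a_t\le\bar d$. Keep these levels and replace every demand by $\bar d$. The resulting twin has the form $(a_1,\bar d),(a_2,\bar d),\dots$, with new orders and $a_1=A$. Its shelf is emptied in every period, so it also uses base-stock orders for the levels $d_t=a_t$.

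Suppose $a_s=A$ in a word of this form, where $s$ is not the last period. Keep the levels $d_t=a_t$ and change demand $s$ to zero. Since $m\ge2$, the next period has $I_{s+1}=A\ge a_{s+1}$ and orders nothing. The resulting twin has pairs $(A,0),(0,\bar d)$ at positions $s,s+1$ and is otherwise unchanged.

This twin does not depend on $a_{s+1}$. Two twin steps can therefore replace $a_{s+1}$ by $A$. Induction on $s$ completes the chain. □

The one-period twins $(A,0)$ and $(A,\bar d)$ show that $\mathcal L\ne\{0\}$. Subgroups of $\mathbb Z^n$ are finitely generated, so we may fix twins $(u_i,u_i')$, $1\le i\le q$, whose nonzero differences $\psi_i=\chi(u_i)-\chi(u_i')$ generate $\mathcal L$.

For $x\in\mathcal L$, let $|x|$ be the least number of terms $\pm\psi_i$ that sum to $x$. Then

$$|x|\le C\|x\|_1. \tag{B.2}$$

Indeed, coordinates in a fixed basis of $\mathcal L$ are linear functions of $x$, and each basis vector is a fixed integer combination of the $\psi_i$.

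### B.4 The hard family and a two-instance bound

For $\theta\in\{0,1\}^k$, build a cycle of length $H$ from three consecutive parts.

1. **Noise segments.** For each $i\le q$, use noisy laws at the common levels of $u_i,u_i'$, followed by $m+1$ periods of zero demand.
2. **Message blocks.** For each $j\le k$, use deterministic demands $(1,0,0)$ if $\theta_j=1$, and $(0,1,0)$ otherwise.
3. **Padding.** End with at least $m+1$ periods of zero demand.

We can take $k=\lfloor(H-C_0)/3\rfloor$. A chronological policy reads $\theta$ during the first cycle and orders optimally afterwards. By Lemma A.2 its regret is at most $H\mathcal R+\mathcal S$. This proves part 1 of Theorem 5.2.

Call a cycle *clean* if it starts at $\mathbf h^\circ$ and has no deviation. A cycle without deviations ends at $\mathbf h^\circ$. In any run of consecutive cycles,

$$\text{number of unclean cycles}\le1+2\,(\text{number of deviations}). \tag{B.3}$$

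Regard the history as a word. Any cycle changes its count vector $\chi$ by at most $H+2(m+1)\le3H$ in $\ell_1$ norm.

A clean cycle simply adds its own rows to $\chi$. Each of its segments and message blocks starts and ends at $\mathbf h^\circ$. The two kinds of message block produce the same three rows in different sequences. Thus **the increment of a clean cycle depends on the noise demands and not on $\theta$.**

Fix an exchangeable policy and an integer $L\ge1$. Let $u$ be any word whose length is a positive multiple of $H$ and at most $T-LH$. Write $f_\theta(u)$ for the expected number of deviations in the next $L$ cycles when the policy continues from $u$ under instance $\theta$.

**Lemma B.3.** *If $\theta\ne\theta'$, and $u,u'$ have the same length and the same first pair, then*

$$\sqrt L\le C_1\Big(\|\chi(u)-\chi(u')\|_1+H+Hf_\theta(u)+Hf_{\theta'}(u')\Big). \tag{B.4}$$

*Proof.* Couple the two continuations, giving the policy the same random numbers in both. By Lemma B.2, the difference of their count vectors always lies in $\mathcal L$. Let $\rho_\ell$ be its length $|\cdot|$ after $\ell$ further cycles.

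Let $z_i,z_i'$ be the demand strings of $u_i,u_i'$. They are distinct because $\psi_i\ne0$. Choose a constant $\epsilon\in(0,1/4]$ such that, for every $i$, each has probability at least $\epsilon$ in segment $i$.

Before the next cycle, choose $i$ and a sign so that adding the signed $\psi_i$ would reduce $\rho_\ell$ by one. Choose arbitrarily if $\rho_\ell=0$. In segment $i$, give the runs demands $(z_i,z_i')$ with probability $\epsilon$, and $(z_i',z_i)$ with probability $\epsilon$. Otherwise give them a common string drawn from the remaining probability mass. All other noise segments receive common demands. Each run has the correct conditional law.

If both cycles are clean, the three outcomes change the difference by $\psi_i$, $-\psi_i$, and zero. Put $\zeta_\ell=-1$ for the outcome with the chosen sign, $\zeta_\ell=1$ for the opposite outcome, and $\zeta_\ell=0$ for the third. Then $\zeta_\ell$ is independent of the past and takes each nonzero value with probability $\epsilon$.

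Let $E_\ell$ be the event that this cycle is unclean in at least one run. The triangle inequality and Eq. (B.2) give

$$\rho_{\ell+1}\le\rho_\ell+\zeta_\ell+2\cdot\mathbf 1\{\rho_\ell=0\}+CH\,\mathbf 1_{E_\ell}. \tag{B.5}$$

We claim that $\rho_\ell=0$ and $\zeta_\ell=0$ imply $E_\ell$. Otherwise both runs start the cycle at $\mathbf h^\circ$, with equal $\chi$ and equal first rows. Their tables are then equal. Exchangeability forces equal orders up to and including the first period of the first message block where $\theta$ and $\theta'$ differ. The base-stock orders there are one and zero, so one run deviates. This proves the claim, and hence $\Pr(\rho_\ell=0)\le2\Pr(E_\ell)$.

Put $\Sigma=\sum_{\ell<L}\zeta_\ell$. Sum Eq. (B.5) and use $\rho_L\ge0$ to bound $(-\Sigma)^+$ pathwise. Taking expectations gives

$$\mathbb E(-\Sigma)^+\le\rho_0+CH\sum_{\ell<L}\Pr(E_\ell).$$

The variable $\Sigma$ is symmetric, with $\mathbb E\Sigma^2=2\epsilon L$ and $\mathbb E\Sigma^4\le3L^2$. Hölder's inequality gives

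$$\mathbb E(-\Sigma)^+=\tfrac12\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{2(\mathbb E\Sigma^4)^{1/2}}\ge\frac{\sqrt L}{C}.$$

Finally, Eq. (B.3) gives $\sum_\ell\Pr(E_\ell)\le2+2f_\theta(u)+2f_{\theta'}(u')$, and Eq. (B.2) bounds $\rho_0$. □

### B.5 Packing the calendars

*Proof of Theorem 5.2, part 2.* Let $\Gamma$ be the maximum over $\theta$ of the expected number of deviations in $T$ periods. Put $M=\lfloor T/H\rfloor$, and write $\chi_j$ for the count vector of the history after $j$ cycles.

**All instances keep their counts in a common cube.** Let $G_j$ be the increment that the demands of cycle $j$ would produce if that cycle were clean. The $G_j$ are independent and identically distributed, with a mean $\mu$ that does not depend on $\theta$. They satisfy $\|G_j\|_1=H$. They also satisfy $\|G_j-\mu\|_1\le C$, because only the noise segments are random.

The actual increment equals $G_j$ in a clean cycle and differs from it by at most $4H$ otherwise. Equation (B.3) and a coordinatewise variance bound give, for every $\theta$ and $j\le M$,

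$$\mathbb E_\theta\|\chi_j-j\mu\|_1\le m+1+C\sqrt j+4H(1+2\Gamma)\le\varrho/2,$$

where $\varrho=CH(\Gamma+\sqrt T)$ for a sufficiently large $C\ge1$. Thus $\chi_j$ lies in the cube $j\mu+[-\varrho,\varrho]^n$ with probability at least $1/2$.

**The cube has too few cells.** Choose $Q=\lfloor2^{H/C}\rfloor$, with $C$ large enough that, for large $H$,

$$Q\le2^{\gamma H/2}\le\sqrt T,\qquad|\Omega|\,Q^n\le2^{k-1}.$$

Divide the cube into $Q^n$ cells of $\ell_1$ diameter at most $\omega=2n\varrho/Q$. Note that $\omega\ge H$. Put

$$L=\lceil(4C_1\omega)^2\rceil,\qquad\beta=\frac{\sqrt L}{4C_1H}.$$

These definitions give

$$\sqrt L\le CH(\Gamma+\sqrt T)/Q. \tag{B.6}$$

Fix $1\le j\le M-L$. Classify the words of length $jH$ whose count vectors lie in the cube by their cell and first pair. There are at most $2^{k-1}$ classes. If $u,u'$ belong to one class and $\theta\ne\theta'$, Lemma B.3 gives

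$$f_\theta(u)+f_{\theta'}(u')\ge2\beta.$$

For each class, at most one $\theta$ can therefore satisfy $f_\theta(u)<\beta$ at some word $u$ in that class. At least half of the instances have $f_\theta\ge\beta$ on every class. Averaged over $\theta$, the expected number of deviations in cycles $j+1,\dots,j+L$ is at least $\beta/4$.

**Summing over windows.** If $L\le M-1$, there are $\lfloor(M-1)/L\rfloor\ge T/(CHL)$ disjoint windows of this kind. Hence $\Gamma\ge T/(CH^2\sqrt L)$. Together with Eq. (B.6), this gives

$$(\Gamma+\sqrt T)^2\ge\frac{QT}{CH^3}. \tag{B.7}$$

If instead $L\ge M$, then $L\ge T/(2H)$, and Eq. (B.6) gives Eq. (B.7) directly.

By Lemma B.1, some instance has regret at least

$$\kappa\Gamma\ge\kappa\left(\sqrt{\frac{Q}{CH^3}}-1\right)\sqrt T.$$

Since $Q$ grows exponentially in $H$, this is at least $2^{H/C}\sqrt T$ for all $H\ge C$, after enlarging $C$. □

### B.6 Sensitivity to one row

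*Proof of Proposition 5.3.* Use the demand cycle $(0,\dots,0,1)$ of length $m+3$. Suppose a cycle has no mismatch in its first $m+1$ periods. The observation is then $\mathbf h^\circ$, and avoiding mismatches in the last two periods requires orders zero and one.

Let $z$ be the conditional probability of ordering zero in the first of these periods. After that order, the observation is again $\mathbf h^\circ$ and the table has one more row. In a sufficiently late cycle, the probability of next ordering one is at most $(1-z)+1/2$. Both orders are therefore correct with probability at most $z(3/2-z)\le9/16$.

Every sufficiently late cycle has a mismatch with probability at least $7/16$. Equation (B.1) gives linear regret. □
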